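# Efficiency at the Neighbors' Expense: One Half Is the Best Local PMMS Guarantee Compatible with Pareto-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider indivisible items placed on a graph, which are to be divided into connected bundles among agents with nonnegative additive utilities. Hummel and Igarashi (AAMAS 2024) restricted the pairwise maximin share (PMMS) to agents whose bundles touch. They proved that maximizing Nash welfare gives a Pareto-optimal and $(1/2)$-PMMS allocation on every connected graph. We prove that no Pareto-optimal rule has a better guarantee. For every $\alpha\in(1/2,1]$ and every $n\ge 15$, we construct a tree with $n$ agents and binary utilities on which no Pareto-optimal connected allocation is $\alpha$-PMMS. For general additive utilities and $n\ge 10^{10}$, we obtain the same conclusion on a path. In both cases, an envy-free connected allocation exists. Finally, for every fixed rational $\alpha\in(1/2,1]$, deciding whether a path admits a Pareto-optimal and $\alpha$-PMMS connected allocation is $\Sigma_2^p$-complete when the number of agents is part of the input.

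## 1 Introduction

Suppose that a town leases the plots along a river to farmers, each of whom needs a contiguous stretch. The town has two concerns. It should be impossible to rearrange the leases so that someone gains and nobody loses. And no farmer should look across her fence and find that she would do much better by dividing the two adjoining stretches afresh.

Bouveret et al. [4] modeled such problems by placing the items on a graph and requiring bundles to be connected. The first concern is then Pareto-optimality. Hummel and Igarashi [8] expressed the second through a local version of the pairwise maximin share (PMMS) of Caragiannis et al. [5]. An agent pools her bundle with that of a neighbor, cuts the pool into two connected parts, and keeps the worse one. An allocation is $\alpha$-PMMS if each agent has at least an $\alpha$ fraction of what she can secure in this way.

The two concerns can be reconciled up to a factor of two: for additive utilities, every maximum Nash welfare (MNW) allocation is Pareto-optimal and $(1/2)$-PMMS [8]. Hummel and Igarashi also gave a two-agent instance in which an MNW allocation does no better. That instance, however, limits only the rule, since two agents always have a Pareto-optimal allocation that is exactly PMMS. Moreover, on complete graphs MNW itself achieves the factor $0.618$ [5]. This leaves the following question.

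> *Can a Pareto-optimal rule guarantee neighbors more than half of their pairwise maximin share, at least on simple graphs?*

**Table 1.** The largest $\alpha$ for which a Pareto-optimal and $\alpha$-PMMS connected allocation always exists under additive utilities.

| Graphs | Earlier bounds known to us | This paper |
|---|---|---|
| Complete | $\ge 0.618$ [5], $\le 0.973$ [7] | |
| All connected | $\ge 1/2$ [8], $\le 0.973$ [7] | $=1/2$ for $n\ge15$ (Th. 3.1) |
| Trees | $\ge 1/2$ [8] | $=1/2$ for $n\ge 15$, even for binary utilities (Th. 3.1) |
| Paths | $\ge 1/2$ [8] | $=1/2$ for $n\ge10^{10}$ (Th. 4.1) |

### 1.1 Our contributions

We answer the question in the negative; see Table 1. Section 2 gives the model.

In Section 3, we consider trees. For every $\alpha\in(1/2,1]$, we give an instance with 15 agents and 55 items in which no Pareto-optimal allocation is $\alpha$-PMMS. We then make the utilities binary by adding items. The difficulty is that cut-and-choose repairs any single violation. We therefore offer two agents several rescaled copies of one division problem, so that each fair division of one copy is Pareto-dominated by an unfair division of another. The remaining agents prevent these two from settling in different copies.

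In Section 4, we prove the same bound on paths, for general additive utilities. Here locality is a further obstacle, because an agent who is treated badly can be placed far from every bundle she wants. The construction uses a very large number of agents, which we have not tried to optimize, but this number does not depend on $\alpha$. Thus the golden-ratio guarantee of [5] fails already on paths. All instances of Sections 3 and 4 admit envy-free connected allocations, so the loss is entirely due to Pareto-optimality.

In Section 5, we show that $1/2$ is also a computational threshold. For $\alpha\le1/2$, a Pareto-optimal and $\alpha$-PMMS allocation always exists. For each fixed rational $\alpha\in(1/2,1]$, deciding existence is $\Sigma_2^p$-complete on paths with an unbounded number of agents.

**Related work.** Without connectivity constraints, exact PMMS allocations need not exist for additive utilities [1, 2]. Feldman and Nissan [7] rule out every factor above $(\sqrt{79}-5)/4\approx0.972$. Their bound does not require efficiency, and it applies to our model through complete graphs.

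On a path, connected allocations that are envy-free up to one item (EF1) always exist [3, 9]. Igarashi and Peters [10] showed that they may all fail to be Pareto-optimal, and that deciding whether a Pareto-optimal one exists is NP-hard. Segal-Halevi and Sziklai [11] showed that envy-freeness and Pareto-optimality are incompatible for connected pieces of a cake. These examples use an agent whose narrow demand cuts the resource in two, and our "walls" are a version of this device. On its own, a wall does not obstruct local fairness, since the agents it separates no longer compare their bundles.

The division problem that we copy and rescale is adapted from the six-item instance in [8, Proposition 3.3]. Our reduction follows the general pattern of de Keijzer et al. [6], who proved that deciding the existence of an envy-free and Pareto-optimal allocation is $\Sigma_2^p$-complete without connectivity constraints.

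## 2 Model and fairness concepts

We follow [8] and write $[k]=\{1,\dots,k\}$. An instance consists of agents $N=[n]$, a connected simple graph $G=(V,E)$ whose vertices are *items*, and numbers $u_i(v)\ge0$ for $i\in N$ and $v\in V$. Utilities are additive: $u_i(X)=\sum_{v\in X}u_i(v)$. They are *binary* if every $u_i(v)$ is $0$ or $1$. Agent $i$ *values* $v$ if $u_i(v)>0$; otherwise $v$ is *worthless* to her. In our constructions, every utility that is not specified is zero.

A bundle $X\subseteq V$ is *connected* if it is empty or induces a connected subgraph. A *packing* gives the agents pairwise disjoint connected bundles. A *connected allocation* is a packing $A=(A_1,\dots,A_n)$ that covers $V$. Two agents are *adjacent* under $A$ if an edge joins their bundles. For a connected bundle $X$, let $\mathrm{PMMS}_i(X)$ be the maximum of $\min\{u_i(Y),u_i(Z)\}$ over all partitions of $X$ into connected bundles $Y$ and $Z$.

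**Definition 2.1** ([8]). A connected allocation $A$ is *$\alpha$-PMMS* if
$$u_i(A_i)\ge\alpha\cdot \mathrm{PMMS}_i(A_i\cup A_j)$$
whenever $i$ and $j$ are adjacent under $A$ or $A_i=\emptyset$.

An allocation is *envy-free* if $u_i(A_i)\ge u_i(A_j)$ for all $i,j$. Since $\mathrm{PMMS}_i(X)\le u_i(X)/2$, an envy-free connected allocation is $1$-PMMS. A *Pareto-improvement* of $A$ gives every agent at least her utility in $A$ and gives some agent more. A connected allocation is *Pareto-optimal* if no connected allocation is a Pareto-improvement of it.

Our bounds match the following result.

**Theorem 2.2** ([8, Corollary 3.2]). *Every instance with a connected graph and additive utilities has a Pareto-optimal and $(1/2)$-PMMS connected allocation.*

### 2.1 Packings and cores

Every packing extends to a connected allocation, by repeatedly adding an unassigned item to a bundle next to it. We use two consequences without further comment.

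- No packing is a Pareto-improvement of a Pareto-optimal allocation.
- If a connected bundle $X$ contains disjoint connected bundles $Y$ and $Z$, then $\mathrm{PMMS}_i(X)\ge\min\{u_i(Y),u_i(Z)\}$.

Let $G$ be a tree and $A$ a connected allocation. The *core* of agent $i$ is the smallest connected subset of $A_i$ containing all items of $A_i$ that she values. By minimality, an item of her core that is worthless to her has at least two neighbors in her core. In particular, on a path she values both ends of her core, if it is nonempty.

**Lemma 2.3.** *Let $A$ be a Pareto-optimal connected allocation of a tree. If a connected bundle $S$ meets the core of no agent other than $i$, then $u_i(A_i)\ge u_i(S)$.*

*Proof.* Give $S$ to $i$ and give every other agent her core. This packing leaves the other agents' utilities unchanged, so it cannot increase the utility of $i$. ∎

## 3 The case of trees

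**Theorem 3.1.** *For every $\alpha\in(1/2,1]$ and every $n\ge15$, there is an instance with a tree, $n$ agents and binary additive utilities in which no Pareto-optimal connected allocation is $\alpha$-PMMS. The instance has an envy-free connected allocation, and each item is valued by at most one agent.*

We first prove the impossibility for integer utilities. Fix an integer $K>6$ with
$$K+4<\alpha(2K-2). \tag{1}$$

Agents $1$ and $2$ are called *players*. For $i\in\{1,2\}$, we write $\bar\imath=3-i$ for the other player. The tree has two *rooms* $H_1$ and $H_2$. Room $H_i$ consists of the path
$$p^i_1,\ \ r^i,\ \ [\text{gap }(i,1)],\ \ p^i_2,\ \ [\text{gap }(i,2)],\ \ p^i_3,\ \ [\text{gap }(i,3)],\ \ p^i_4$$
and a leaf $d^i$ attached to $p^i_2$. The gaps are places where further items will be inserted. The players' utilities in $H_i$ are as follows.

| | $p^i_1$ | $r^i$ | $p^i_2$ | $d^i$ | $p^i_3$ | $p^i_4$ |
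|---|---|---|---|---|---|---|
| player $i$ | $K+4$ | $0$ | $K-1$ | $0$ | $K-1$ | $K-1$ |
| player $\bar\imath$ | $0$ | $1$ | $K$ | $2$ | $K$ | $1$ |

All other agents are *guards*. Each guard has her own *post*, which consists of two new items $v,w$ inserted consecutively into the path and a new leaf $\ell$ attached to $v$. She has utilities $1,1,2$ for $\ell,v,w$, respectively. A guard may also have a *refuge*, which is a single item of utility $4$ to her. There are three kinds of guards.

- For $i\in\{1,2\}$ and $k\in[4]$, guard $g^i_k$ has her post in gap $(i,2)$. Her refuge is $p^{\bar\imath}_k$.
- For $k,k'\in\{1,3\}$, guard $h_{k,k'}$ has her post in gap $(1,k)$. Her refuge is a new item inserted into gap $(2,k')$.
- The remaining $n-14$ guards are *walls* and have no refuge. Their posts are inserted into an edge from $p^1_4$ to $p^2_4$, which joins the two rooms.

The order of items within a gap is otherwise arbitrary. We call this instance $\mathcal I$. For $n=15$ it has $55$ items.

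**Lemma 3.2.** *In a Pareto-optimal and $\alpha$-PMMS connected allocation of $\mathcal I$, every guard holds her refuge or one of the items $v,w$ of her post.*

*Proof.* Suppose that some guard holds none of these, so that her utility is at most $1$. Her leaf $\ell$ is worthless to everyone else and therefore lies in no other core. By Lemma 2.3, her utility is exactly $1$, and her bundle is $\{\ell\}$.

The bundle $\{\ell,v\}$ is worth $2$ to her. By Lemma 2.3 again, $v$ lies in the core of another agent $j$. Since $v$ is worthless to $j$, two of its three neighbors lie in that core, and so $w$ does. The guard is adjacent to $j$, and the bundles $\{\ell,v\}$ and $\{w\}$ show that her PMMS with respect to $j$ is at least $2$. This contradicts $\alpha>1/2$. ∎

**Proposition 3.3.** *No Pareto-optimal connected allocation of $\mathcal I$ is $\alpha$-PMMS.*

*Proof.* Suppose that $A$ is such an allocation. By Lemma 3.2, every wall holds one of her items $v,w$, so no player and no guard with a refuge has items in both rooms. A guard's post and refuge lie in different rooms. Hence every guard has utility at most $4$.

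*Step 1: player $i$ does not hold both $p^i_2$ and $p^i_3$.* Suppose that she does. By Lemma 3.2, the guards $g^i_1,\dots,g^i_4$ hold $p^{\bar\imath}_1,\dots,p^{\bar\imath}_4$. The only valued items left for player $\bar\imath$ are $r^i$, $d^i$ and $p^i_4$. They lie in different components of $G-\{p^i_2,p^i_3\}$.

The leaf $d^i$ is valued only by $\bar\imath$, so her utility is at least $2$ by Lemma 2.3. Her bundle is therefore $\{d^i\}$. She is adjacent to $i$, and the items $p^i_2$ and $p^i_3$ give her a PMMS of at least $K$. Since $\alpha K>2$, this is a contradiction.

*Step 2: the possible utilities.* By Step 1, the bundle of player $i$ has one of three types.

- (a) It contains $p^i_k$ and $p^i_{k+1}$ for some $k\in\{1,3\}$. Her utility is $2K+3$ or $2K-2$.
- (b) It contains $p^{\bar\imath}_2$ and $p^{\bar\imath}_3$. Her utility is between $2K$ and $2K+4$. It equals $2K+4$ only if she holds $r^{\bar\imath}$ and $p^{\bar\imath}_4$.
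- (c) Neither of the above applies. Her utility is at most $K+4$, with equality only if she holds $p^i_1$.

*Step 3: some player has type (c).* Suppose that player $i$ has type (b). Then $\bar\imath$ does not have type (a), because each of her two pairs includes $p^{\bar\imath}_2$ or $p^{\bar\imath}_3$. Nor does $\bar\imath$ have type (b), because the guards $g^{\bar\imath}_k$ hold all items $p^i_k$ by Lemma 3.2.

Suppose instead that both players have type (a), with indices $k$ and $k'$ for players $1$ and $2$. Then player $1$ holds the items $v,w$ of guard $h_{k,k'}$, and player $2$ holds her refuge. This contradicts Lemma 3.2.

*Step 4: the violation.* Let player $i$ have type (c), and consider the following packing. Player $i$ receives $p^i_1$, and player $\bar\imath$ receives the rest of $H_i$. Every guard whose post is in $H_i$ receives her refuge, and every other guard receives her post. The utilities are $K+4$ for player $i$, $2K+4$ for player $\bar\imath$, and $4$ for every guard.

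Nobody has more than this in $A$, so by Pareto-optimality everybody has exactly this. By Step 2, player $i$ holds $p^i_1$, and player $\bar\imath$ holds the path from $r^i$ to $p^i_4$. The players are thus adjacent. Their bundles together contain the path from $p^i_1$ to $p^i_2$ and the path from $p^i_3$ to $p^i_4$, each worth at least $2K-2$ to player $i$. By (1), $A$ is not $\alpha$-PMMS. ∎

We are now ready to pass to binary utilities.

*Proof of Theorem 3.1.* Construct $\mathcal I'$ from $\mathcal I$ as follows. For every item $v$ and agent $i$, attach $2u_i(v)$ new leaves to $v$, each worth $1$ to $i$ and worthless to all others. Then make all original items worthless. The *lift* of a bundle of $\mathcal I$ consists of its items and their new leaves. Lifting preserves connectivity and doubles all utilities.

Let $A'$ be a Pareto-optimal connected allocation of $\mathcal I'$. Every agent has a leaf of $\mathcal I$ that she alone values: the leaf of her post if she is a guard, and $d^{\bar\imath}$ if she is player $i$. The lift of this leaf is a pendant subtree that is worthless to all other agents, so it meets none of their cores. By Lemma 2.3, every agent has utility at least $2$.

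Thus no bundle of $A'$ is empty or a single new leaf, and $A'$ is the lift of a connected allocation $A$ of $\mathcal I$. Pareto-improvements of $A$ would lift, so $A$ is Pareto-optimal. Partitions into two connected bundles also lift, so if $A'$ were $\alpha$-PMMS, then $A$ would be too. This contradicts Proposition 3.3.

It remains to give an envy-free allocation of $\mathcal I$, whose lift is then envy-free in $\mathcal I'$. Every guard receives her post, and player $i$ receives $p^i_1$ and $r^i$. In gap $(i,2)$, the guard next to $p^i_2$ also receives $p^i_2$ and $d^i$, and the guard next to $p^i_3$ also receives $p^i_3$. Each $p^i_4$ goes to the wall next to it. The items in gaps $(2,1)$ and $(2,3)$ go to the owners of $r^2$ and $p^2_4$, respectively.

Each guard has utility $4$ and values every other bundle at most $4$. Each player has utility $K+4$ and values every other bundle at most $K+2$. ∎

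## 4 The case of paths

**Theorem 4.1.** *For every $\alpha\in(1/2,1]$ and every $n\ge10^{10}$, there is an instance with a path, $n$ agents and additive utilities in which no Pareto-optimal connected allocation is $\alpha$-PMMS. The instance has an envy-free connected allocation.*

We first outline the changes from Section 3. There, the leaf of a post kept a displaced guard next to the bundle that displaced her. A path has no room for such leaves. We instead let guards compete in pairs for a single item, and we draw the loser to an item directly in front of a player's bundle. Walls are protected by their number.

A guard can object only to a bundle with at least two items that she values. Single items must therefore be of little value to the players, and for this we need smaller items and more rooms.

### 4.1 The two players

Fix a rational $s\in[0.99,1)$ with $\alpha(1+s)>1$, and put $T=8+8s$. Note that $15.92\le T<16$. Let
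$$\Lambda=\Big\{\tfrac{k}{100},\ \tfrac{k}{50}\ :\ k=100,\dots,199\Big\}.$$
This set has $200$ elements, ranging from $1$ to $3.98$, and consecutive elements have ratio at most $1.01$. If $\lambda\in\Lambda$ and $\lambda<2$, then $2\lambda\in\Lambda$. If $\lambda\in\Lambda$ and $\lambda\ge2$, then $\lambda/2\in\Lambda$.

There are two players $a$ and $b$. For each $\lambda\in\Lambda$ there is a room $H_\lambda$ with *main items* $m^\lambda_1,\dots,m^\lambda_{24}$, in this order. The players value only main items, as follows.

| $k$ | 1–4 | 5–8 | 9–16 | 17–20 | 21–24 |
|---|---|---|---|---|---|
| $u_a(m^\lambda_k)$ | $\lambda$ | $0$ | $s\lambda$ | $\lambda$ | $0$ |
| $u_b(m^\lambda_k)$ | $0$ | $1/\lambda$ | $s/\lambda$ | $0$ | $1/\lambda$ |

The room is worth $T\lambda$ to $a$ and $T/\lambda$ to $b$. For each player, the first twelve main items carry exactly half of its value. We single out two divisions of the main items of $H_\lambda$, which we call *peaks*.

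- In $L_\lambda$, player $a$ has items 1–4 and player $b$ has items 5–24. Their utilities are $(4\lambda,\ T/\lambda)$.
- In $R_\lambda$, player $a$ has items 1–20 and player $b$ has items 21–24. Their utilities are $(T\lambda,\ 4/\lambda)$.

A peak *dominates* a pair of utilities if it gives both players at least as much and one of them more.

**Lemma 4.2.** *Let $I$ and $J$ be disjoint sets, each consisting of consecutive main items of a single room (possibly none). Suppose that at least one of the following holds.*

1. *$I$ has at most one item that $a$ values, or $J$ has at most one item that $b$ values.*
2. *$I$ and $J$ lie in the same room.*

*Then $(I,J)$ is a peak, or some peak dominates $(u_a(I),u_b(J))$.*

*Proof.* Put $x=u_a(I)$ and $y=u_b(J)$. We always have $x\le3.98\,T$ and $y\le T$.

Under the first condition, $x\le3.98<4$ or $y\le1<4/3.98$. Then $L_1$ or $R_{3.98}$, respectively, dominates $(x,y)$.

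Otherwise, $I$ and $J$ are nonempty and lie in one room $H_\lambda$. For some $k\in[23]$, one of them is among the first $k$ main items and the other is among the last $24-k$. Let $p$ be the number of items that $a$ values on her side of this cut, and let $q$ be the corresponding number for $b$. Then $x\le p\lambda$ and $y\le q/\lambda$, so $xy\le pq$. The pairs $(p,q)$ are as follows.

| | $k\le4$ | $4\le k\le8$ | $8\le k\le16$ | $16\le k\le20$ | $k\ge20$ |
|---|---|---|---|---|---|
| $a$ on the left | $(k,16)$ | $(4,20-k)$ | $(k-4,20-k)$ | $(k-4,4)$ | $(16,24-k)$ |
| $a$ on the right | $(16-k,0)$ | $(12,k-4)$ | $(20-k,k-4)$ | $(20-k,12)$ | $(0,k-8)$ |

We see that $pq\le63$, unless $k=12$, or $k\in\{4,20\}$ with $a$ on the left. This gives three cases.

*Case 1: $k\in\{4,20\}$ and $a$ is on the left.* The cut is that of $L_\lambda$ or $R_\lambda$. In this peak, each player values the first and the last of her items. Hence $(I,J)$ either is this peak or is dominated by it.

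*Case 2: $k=12$.* We have $x\le T\lambda/2$ and $y\le T/(2\lambda)$. Recall that $T/2<8$. If $\lambda<2$, then $L_{2\lambda}$ has utilities $(8\lambda,\ T/(2\lambda))$ and dominates $(x,y)$. If $\lambda\ge2$, then $R_{\lambda/2}$ has utilities $(T\lambda/2,\ 8/\lambda)$ and dominates $(x,y)$.

*Case 3: $pq\le63$.* Every peak has utilities of the form $(z,4T/z)$. The values of $z$ are $4\lambda$ and $T\lambda$ for $\lambda\in\Lambda$. They run from $4$ to $3.98\,T$, and consecutive values have ratio at most $1.01$, because $4\cdot3.98\le T<16$.

Take the smallest such $z$ with $z\ge x$. If $z=4$, then $y\le T=4T/z$. Otherwise $z\le1.01x$, and so
$$zy\le1.01\cdot63=63.63<63.68\le4T.$$
In both cases $(z,4T/z)$ is at least $(x,y)$ in each coordinate. The two pairs differ, since $xy<4T$. ∎

### 4.2 Guards and walls

We now complete the instance. Room $H_\lambda$ is the path
$$t^\lambda_1,\ m^\lambda_1,\ [\text{gap }1],\ t^\lambda_2,\ m^\lambda_2,\ [\text{gap }2],\ \dots,\ [\text{gap }23],\ t^\lambda_{24},\ m^\lambda_{24},$$
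where the $t^\lambda_k$ are new items called *traps*. Gaps $4$ and $20$, where the peaks cut the room, remain empty. All other gaps are called *open*. Put $k^+=k+1$ for $k\in\{4,20\}$, and $k^+=k$ otherwise.

No player values both $m^\lambda_4$ and $m^\lambda_5$, or both $m^\lambda_{20}$ and $m^\lambda_{21}$. This gives the following observation.

> $(\ast)$ If a subpath of $H_\lambda$ contains two items valued by the same player, and $m^\lambda_k$ is the first item in it that she values, then it contains $m^\lambda_{k+1}$ and the open gap $k^+$.

**Guards.** A *position* is a pair $\pi=(\lambda,k)$ with $\lambda\in\Lambda$ and $k\in[23]$. For every ordered pair of positions $\pi=(\lambda,k)$ and $\pi'=(\lambda',k')$ with $\lambda\ne\lambda'$, there is a guard $g(\pi,\pi')$. She has

- utilities $1,2,2$ for $t^\lambda_k,\ m^\lambda_k,\ m^\lambda_{k+1}$, respectively;
- utility $6$ for her *seat*, a new item inserted into gap $(k')^+$ of $H_{\lambda'}$;
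- utility $6$ for her *house*, a new item that is also the house of her *partner* $g(\pi',\pi)$.

The houses, in any order, form one further room $H_0$. A guard values each room at most $6$. The seats of two partners lie in different rooms, and every open gap contains at least two seats.

**Walls.** Let $M$ be the total number of items in the rooms. Arrange the rooms in a row, and join consecutive rooms by a *corridor*. A corridor is a path made of at least $M+1$ consecutive pairs of new items. Each pair has its own agent, called a *wall*, who has utility $1$ for each of its two items.

There are $200\cdot199\cdot23^2<2.2\cdot10^7$ guards, so $M<3.4\cdot10^7$. With $200$ corridors of minimum length, there are fewer than $10^{10}$ agents. By lengthening a corridor, we obtain any $n\ge10^{10}$.

In the next two lemmas, $A$ is a Pareto-optimal and $\alpha$-PMMS connected allocation of this instance.

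**Lemma 4.3.** *Every wall holds her pair. Consequently, the bundle of every other agent lies within one room.*

*Proof.* The core of a wall is contained in her pair. A nonempty core of any other agent has both ends in rooms, so it either contains a given corridor or misses it. If a corridor is contained in no such core, then all of its walls hold their pairs, by Lemma 2.3.

Suppose that some corridor is contained in the core of an agent $j$. By the previous paragraph, every corridor item is held either by its own wall or by an agent who is not a wall. The walls of this corridor therefore hold only items in rooms. There are more than $M$ of these walls, so one of them has an empty bundle. Since $A_j$ contains her pair, her PMMS with respect to $j$ is $1$. This contradicts the assumption that $A$ is $\alpha$-PMMS. ∎

**Lemma 4.4.** *If each player holds at least two items that she values, then the players' bundles lie in the same room.*

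*Proof.* Suppose not. Let the players' cores begin at $m^\lambda_k$ and $m^{\lambda'}_{k'}$, where $\lambda\ne\lambda'$, and put $\pi=(\lambda,k)$ and $\pi'=(\lambda',k')$. By $(\ast)$, the players hold the seats of both $g(\pi,\pi')$ and $g(\pi',\pi)$. At least one of these two guards does not hold their common house. By symmetry, let it be $g=g(\pi,\pi')$.

Let $c$ be the player whose core begins at $m^\lambda_k$. By $(\ast)$, she also holds $m^\lambda_{k+1}$. The only item that $g$ values and can still hold is thus $t=t^\lambda_k$. If $t$ lay in no core, then $g$ would have utility $0$, contrary to Lemma 2.3 with $S=\{t\}$. So $t$ lies in the core of some agent $g'\neq c$, possibly $g$ itself.

The item to the right of $t$ is $m^\lambda_k$, which belongs to $c$. Hence $t$ is an end of the core of $g'$, and $g'$ values it. It follows that $g'$ is a guard of the form $g(\pi,\pi'')$. By Lemma 4.3, her bundle lies in $H_\lambda$, where she values only $t$, $m^\lambda_k$ and $m^\lambda_{k+1}$. Her utility is therefore $1$.

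She is adjacent to $c$, who holds two items worth $2$ each to her. Her PMMS with respect to $c$ is thus at least $2$, which contradicts $\alpha>1/2$. ∎

We can now prove the theorem.

*Proof of Theorem 4.1.* To each peak, in a room $H_\lambda$, we associate a *peak packing*. Each player receives the subpath spanned by her main items. Every guard whose seat is in $H_\lambda$ receives her house, and every other guard receives her seat. Every wall receives her pair. No house is assigned twice, because partners have their seats in different rooms. In this packing, all guards have utility $6$ and all walls have utility $2$.

Suppose that $A$ is Pareto-optimal and $\alpha$-PMMS. By Lemma 4.3, every wall has utility $2$ and every guard has utility at most $6$. Let $I$ and $J$ be the sets of main items held by $a$ and $b$. By Lemmas 4.3 and 4.4, they satisfy the hypothesis of Lemma 4.2.

If a peak dominated the players' utilities, its packing would be a Pareto-improvement of $A$. Hence $(I,J)$ is itself a peak, $L_\lambda$ or $R_\lambda$. Comparing $A$ with the packing of this peak shows that every guard has utility $6$ in $A$.

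The only item between the subpaths spanned by $I$ and $J$ is a trap, $t^\lambda_5$ or $t^\lambda_{21}$. If a third agent held it, it would be her whole bundle. This is impossible for a wall, and it is impossible for a guard with utility $6$. So a player holds it, and the players are adjacent.

Their bundles together contain the subpath from $m^\lambda_1$ to $m^\lambda_{12}$ and the subpath from $m^\lambda_{13}$ to $m^\lambda_{24}$. In $L_\lambda$, player $a$ has utility $4\lambda$, while her PMMS is at least $T\lambda/2=(1+s)\cdot4\lambda$. In $R_\lambda$, player $b$ has utility $4/\lambda$, while her PMMS is at least $(1+s)\cdot4/\lambda$. Since $\alpha(1+s)>1$, we have a contradiction.

For the envy-free allocation, give every wall her pair and every guard her seat. Give player $a$ the item $m^{\lambda}_1$ with $\lambda=3.98$, and give player $b$ the item $m^{\lambda}_{24}$ with $\lambda=1$. Each player then has a most valuable single item. Extend this packing arbitrarily to a connected allocation.

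Every corridor has at least two walls, so no bundle meets two rooms. Hence no guard is envious, and clearly no wall is. Every open gap contains at least two seats, so no bundle contains a whole open gap. By $(\ast)$, no bundle contains two items valued by the same player. Hence no player is envious. ∎

## 5 Deciding existence

The instances above rule out a better worst-case guarantee. We now show that it is also hard to recognize the instances on which a better factor is attainable.

**Theorem 5.1.** *Fix a rational $\alpha\in(1/2,1]$. Given a path and any number of agents with rational additive utilities, it is $\Sigma_2^p$-complete to decide whether a Pareto-optimal and $\alpha$-PMMS connected allocation exists. The problem remains hard under the promise that if such an allocation exists, then a Pareto-optimal and envy-free one exists as well.*

*Proof.* On a path, $\alpha$-PMMS can be checked in polynomial time by trying all cuts. Pareto-optimality is a coNP property. The problem is therefore in $\Sigma_2^p$.

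For hardness, we use the following $\Sigma_2^p$-complete problem [12, 13]. Given a CNF formula $\varphi$ whose variables are divided into *outer* and *inner* ones, decide whether some assignment to the outer variables makes $\varphi$ unsatisfiable. We may assume that no clause contains a variable twice.

*Construction.* We enlarge the instance of Section 4 before building its corridors.

- For every clause $C$ and every open gap $\gamma$ of every room $H_\lambda$, add a *clause agent* $(C,\gamma)$. She has utility $1$ for one new item inserted into $\gamma$. For each literal $\ell\in C$, she also has utility $1$ for one new item, which is placed in a path $S_\ell$. Each $S_\ell$ consists of these items only.
- For every inner variable $y$, add two rooms $(v,S_y,v')$ and $(w,S_{\neg y},w')$. Add an agent who has utility $1$ for each of the four new items $v,v',w,w'$.
- For every outer variable $x$, add a room $(v,S_x,z,S_{\neg x},w)$ and two agents. One has utility $1$ for each of $v$ and $z$. The other has utility $1$ for each of $z$ and $w$.

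Now join all rooms by corridors as before, with $M$ counting the items of all rooms. The instance has polynomial size. The new agents value no corridor item and no trap, so the proofs of Lemmas 4.3 and 4.4 apply unchanged.

A clause agent values each room at most $1$, and the agent of an inner variable values each room at most $2$. The two agents of an outer variable cannot both hold $z$, so their utilities are bounded by $(2,1)$ or by $(1,2)$. A variable agent who obtains utility $2$ within one room holds an entire path $S_\ell$. We read this as setting $\ell$ to false.

Conversely, a truth assignment $\tau$ defines a packing $Q_\tau$ for the variable agents. For each false literal $\ell$, the agent who values the two items enclosing $S_\ell$ receives them together with $S_\ell$. For an outer variable, the other agent receives the remaining end of the room. The paths $S_\ell$ of true literals stay unassigned.

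*No-instances.* Suppose that every outer assignment extends to a satisfying assignment, and that $A$ is Pareto-optimal and $\alpha$-PMMS. Choose an outer assignment that gives the outer agents at least their utilities in $A$, and extend it to a satisfying assignment $\tau$.

Enlarge every peak packing by $Q_\tau$, and give each clause agent her item in $S_\ell$ for a true literal $\ell$ of her clause. By Lemma 4.3, every new agent then has at least her utility in $A$, and this utility in the packing is positive.

We can now argue as in the proof of Theorem 4.1. The players' main items form a peak, and $A$ gives every agent the same utility as the enlarged packing of that peak. In particular, no new agent's bundle is a single trap. So the players are adjacent, and one of them violates $\alpha$-PMMS. This is a contradiction.

*Yes-instances.* Fix an outer assignment that makes $\varphi$ unsatisfiable, and extend it arbitrarily to an assignment $\tau$. Let $P$ be the following packing. Walls receive their pairs, guards their seats, and each player a most valuable main item. The variable agents receive their bundles in $Q_\tau$, and each clause agent $(C,\gamma)$ receives her item in $\gamma$.

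We claim that any connected allocation $B$ that gives everyone at least her utility in $P$ gives everyone exactly that utility. In $B$, the walls hold their pairs, so every other bundle lies within one room. The bounds above then prove the claim for all agents except the players.

The variable agents with utility $2$ in $B$ define a truth assignment that agrees with $\tau$ on the outer variables. It falsifies some clause $C$. Hence, for every open gap $\gamma$, agent $(C,\gamma)$ must hold her item in $\gamma$. By $(\ast)$, each player holds at most one item that she values. This proves the claim.

It follows that any extension of $P$ to a connected allocation is Pareto-optimal. It is also envy-free. For players, guards and walls, the argument is the one in the proof of Theorem 4.1. No bundle meets two rooms, so clause agents and inner agents are not envious. Each outer agent has at least half of her total utility, so she is not envious either. ∎

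The same reduction applies to EF1. An allocation is *EF1* if for all $i,j$ with $A_j\neq\emptyset$, some $v\in A_j$ satisfies $u_i(A_i)\ge u_i(A_j\setminus\{v\})$. For general additive utilities, the following strengthens the NP-hardness result of [10].

**Corollary 5.2.** *Given a path and any number of agents with rational additive utilities, it is $\Sigma_2^p$-complete to decide whether a Pareto-optimal and EF1 connected allocation exists.*

*Proof.* Membership is as above, and the allocation for yes-instances is envy-free. For no-instances, fairness was used in three places, and each violation found there also violates EF1.

- In Lemma 4.3, a wall with utility $0$ faces a bundle containing both of her items.
- In Lemma 4.4, a guard with utility $1$ faces a bundle containing two items worth $2$ each.
- At a peak, one player has at most four items that she values, each worth one unit ($\lambda$ or $1/\lambda$). The other player's bundle is worth at least $T-5>4$ units to her after any one item is removed. ∎

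## 6 Conclusion

For additive utilities, the factor $1/2$ of Hummel and Igarashi is the exact limit of local PMMS fairness under Pareto-optimality. This holds on trees with 15 agents and binary utilities, and on paths with a sufficiently large constant number of agents. In this sense, maximum Nash welfare is an optimal efficient rule. Our results do not bound the factor that is attainable when Pareto-optimality is dropped.

Several questions remain. We do not know the best factor for between 3 and 14 agents, and we expect that far fewer than $10^{10}$ agents suffice on paths. Our path construction uses non-binary utilities, so the binary case on paths is not settled. Finally, all of our instances rely on worthless items and exact ties. It would be interesting to know whether a Pareto-optimal rule can exceed $1/2$ when every agent values every item.
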